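\documentclass[journal]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\anom}{a_{\textup{nom}}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}

\begin{document}
\title{Convergence of the Accelerated Safe Gradient Flow with a General
Input Matrix Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter asks whether one can check that a control barrier function
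safety filter preserves convergence. The nominal dynamics are
Nesterov's flow, with rate $s$, for a strongly convex quadratic. The
constraints are affine and the first barrier gain is $s$. When the
filter corrects the acceleration directly, in the Euclidean norm, we
prove global convergence at the nominal rate for every second gain
$c_2\ge s$. When the correction enters through a rational input matrix,
we prove that no algorithm decides whether all safe trajectories
converge. This holds even if the filter is strictly feasible and
globally Lipschitz, all trajectories are bounded, and an interior
minimizer is the only equilibrium. We show it for invertible input
matrices when $c_2=s$, and for one fixed objective and one fixed
nonsquare input matrix in dimension $63$ for every rational $c_2\ge s$.
Convergence is also undecidable for the standard Euclidean filter on
vector chains of integrators with linear nominal feedback and polytopic
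constraints, at every relative degree and for all positive rational
gains.
\end{abstract}

\section{Introduction}
A control barrier function (CBF) safety filter changes a nominal input
as little as possible in order to keep the state in a given set.
Applied to the negative gradient, it produces the safe gradient
flow~\cite{AC}. Gao and Mart\'inez~\cite{GM} apply a second-order
filter~\cite{XB} to Nesterov's flow for strongly convex functions
(\texttt{NAG-SC}) and obtain the accelerated safe gradient flow
(A-SGF). They give conditions under which it is well posed, has no
undesired equilibria, and keeps the rate $s=1/\sqrt\kappa$, where
$\kappa$ is the condition number. For the rate, they take the first
barrier gain equal to $s$ and the second one large. Their analysis uses
that the correction is normal to the constraints. On a physical system
the correction passes through an input matrix, and this property is
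generally lost.

Whether a filter preserves convergence is a basic question in
safety-critical control. Filters can create stable undesired
equilibria~\cite{RAT}, including in feedback optimization~\cite{DMCH}.
Recent work therefore examines the simplest setting, with linear
dynamics and affine constraints. There are stability conditions for one
constraint~\cite{MMA1}, descriptions of regions of attraction in the
plane~\cite{KMBMA}, and Lyapunov conditions for several
constraints~\cite{MMA2}, which are inconclusive when they fail. One may
hope for an exact test in this setting, at least after undesired
equilibria and unbounded trajectories have been excluded. We show that
none exists.

The closest results concern other classes of systems. Stability is
undecidable for piecewise-affine and saturated linear systems in
discrete time~\cite{BBKPT,BBKT}, and for hybrid systems with
discontinuous vector fields~\cite{PV}. Like~\cite{BBKPT,BBKT}, we start
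from Hooper's theorem~\cite{Hooper} and the usual encoding of a tape by
real numbers~\cite{Moore}. The idea of placing a computing flow inside
a Newtonian system appears in~\cite{Tao}, for smooth potentials. That
parametric programs can represent continuous piecewise-affine functions
is known from~\cite{HGL}. Here, however, the vector field must be
Lipschitz with finitely many rational pieces, the program must have the
rigid form of a CBF filter, and every trajectory must be accounted for,
including those that encode no computation.

This letter makes three contributions, all for affine constraints. The
first two concern quadratic objectives and first gain $c_1=s$. First,
we prove that the A-SGF converges globally at the nominal rate for
every $c_2\ge s$ (Theorem~\ref{thm:euclid}). Second, we prove that
convergence becomes undecidable once an input matrix is present. This
holds for invertible matrices when $c_2=s$ (Theorem~\ref{thm:square}).
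For every rational $c_2\ge s$, it also holds for one fixed underactuated
system, with only the safe set as input (Theorem~\ref{thm:fixed}).
Third, we prove undecidability for the standard filter on chains of
integrators with linear nominal feedback, at any relative degree and
any positive rational gains (Theorem~\ref{thm:chain}).\footnote{%
\emph{Notation:} $D=\mathrm d/\mathrm dt$. The Euclidean norm is
$\|\cdot\|$, and $\Pi_\C$ is the Euclidean projection onto $\C$. We
write $[y]_+=\max\{y,0\}$ and
$\sat_\lambda(y)=\max\{-\lambda,\min\{\lambda,y\}\}$, entrywise for
vectors. Polytopes and boxes are compact. Matrices, polyhedra and
affine maps are called rational if they have rational data. An
invariant set is invariant in both directions of time.}

\section{Preliminaries and Problem Formulation}
We introduce the filtered flow, collect the standard tools that we use,
and state the decision problem.

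\subsection{The Filtered Accelerated Flow}
Consider the quadratic program
\begin{equation*}
\min_{x\in\C}\;J(x)=\tfrac12x^\intercal Hx+b^\intercal x,
\end{equation*}
where $\C\subseteq\real^n$ is defined by finitely many affine
inequalities $h_i(x)\ge0$. We normalize the smoothness constant to $1$.

\begin{assumption}[Convexity]\label{as:cvx}
The number $s\in(0,1)$ is rational, $H$ is symmetric with
$s^2I\preceq H\preceq I$, and $\C$ has nonempty interior.\oprocend
\end{assumption}

The nominal acceleration is $\anom(x,v)=-2sv-\nabla J(x)$. Given
$B\in\real^{n\times m}$, we study
\begin{equation}\label{eq:flow}
\dot x=v,\qquad \dot v=a=\anom(x,v)+Bu .
\end{equation}
For gains $c_1,c_2>0$, the second-order CBF inequalities are
$(D+c_1)(D+c_2)h_i(x)\ge0$. Since $h_i$ is affine, they say that
\begin{equation}\label{eq:p}
p:=\Big(1+\frac D{c_1}\Big)\Big(1+\frac D{c_2}\Big)x
=x+\frac{(c_1+c_2)v+a}{c_1c_2}
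\end{equation}
lies in $\C$. The safety filter is therefore
\begin{equation}\label{eq:qp}
u(x,v)=\arg\min_u\{\|u\|^2\mid p\in\C\}.
\end{equation}
For $B=I$, this is the A-SGF of~\cite{GM} with the same gains on all
constraints. For invertible $B$, it differs from the A-SGF only in the
norm used to measure $a-\anom$. The lifted safe set is
\begin{equation*}
\Ss=\{(x,v)\mid x\in\C,\;x+v/c_1\in\C\}.
\end{equation*}

We often use the following elementary fact. If $c>0$ and $q$ is
continuous and bounded on $\real$ or on $(-\infty,0]$, then the only
bounded solution of $(1+D/c)y=q$ is
\begin{equation}\label{eq:avg}
y(t)=\int_0^\infty ce^{-c\tau}q(t-\tau)\,\mathrm d\tau .
\end{equation}
Likewise, for a product of such operators, the only bounded solution is
an average of the past of $q$ with a density that is positive for
$\tau>0$. In particular, every solution of
\eqref{eq:flow}--\eqref{eq:qp} that is bounded on $\real$ lies in $\Ss$.

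\subsection{Piecewise-Affine Functions}
A function is \emph{PA} if it is continuous and its domain is a finite
union of rational polyhedra, on each of which it is rational and affine.
Sums, maxima and compositions of PA functions are PA. Two classical
constructions are effective.

First, a PA function on a finite union of polytopes has a PA extension
to the whole space. To obtain it, triangulate a large cube compatibly
with the polytopes, assign the value $0$ to the vertices outside them,
interpolate, and extend by zero.

Second, a scalar PA function $f$ on the whole space is a difference of
two maxima of finitely many rational affine functions~\cite{Melzer}.
Indeed, if the kinks of $f$ lie in the hyperplanes $\{\ell_j=0\}$, then
$f+N\sum_j|\ell_j|$ is convex for large $N$. By changing signs, $f$ is
also a difference of two minima.

\subsection{Immortal Turing Machines}
A Turing machine is \emph{immortal} if it runs forever from some state
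and some content of its two-way infinite tape. The content may have
infinitely many nonblank symbols. Otherwise the machine is
\emph{mortal}.

\begin{theorem}[Hooper~\cite{Hooper}]\label{thm:hooper}
No algorithm decides whether a Turing machine is immortal.\oprocend
\end{theorem}

The next lemma combines the encoding of~\cite{Moore,BBKPT} with a
history register, as in~\cite{Bennett}.

\begin{lemma}[Machines as maps]\label{lem:map}
From a Turing machine one can compute pairwise disjoint rational boxes
$X_i\subset\real^3$ and invertible rational affine maps $g_i$ with
pairwise disjoint images $g_i(X_i)$, with the following property. The
map $g$ that equals $g_i$ on $X_i$ has an infinite forward orbit if and
only if the machine is immortal.
\end{lemma}

\begin{proof}
Let the symbols be $0,\dots,d-1$, and put $I_j=[2j,2j+1]/(2d)$. A
number $l\in[0,1]$ encodes a stack. If $l\in I_j$, the top symbol is
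$j$ and the rest is encoded by $2dl-2j$. If $l$ lies in no $I_j$, the
stack consists of zeros. Popping and pushing $j$ are the affine map
$l\mapsto2dl-2j$ and its inverse.

Represent a state $e\in\mathbb N$ with half-tapes $l,l'$ by
$(2e+l,l')$. Each nonhalting combination of a state and two top symbols
defines a box, on which one step of the machine is an invertible affine
map. An infinite orbit decodes to an infinite run. Conversely, encoding
each stack $(j_1,j_2,\dots)$ by $\sum_k2j_k(2d)^{-k}$ turns an infinite
run into an infinite orbit.

Finally, number the boxes $1,\dots,N$ and add a coordinate $y\in[0,1]$,
which is mapped to $(y+2i)/(2N+1)$ on box $i$. This makes the images
disjoint and does not affect the length of orbits.
\end{proof}

\subsection{Problem Formulation}
Fix $s$ and rational gains $c_1,c_2$. An \emph{instance} consists of
rational data $(H,b,B,\C)$ that satisfy Assumption~\ref{as:cvx}. Let
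$x^\star$ be the minimizer of $J$ over $\C$.

\begin{definition}[Regular instance]\label{def:reg}
An instance is \emph{regular} if
\begin{enumerate}
\item $b=0$ and $x^\star=0$ is an interior point of $\C$;
\item \eqref{eq:qp} is strictly feasible at every $(x,v)$, and its
solution is globally Lipschitz;
\item all solutions are bounded in forward time, and the origin is the
only equilibrium.\oprocend
\end{enumerate}
\end{definition}

\begin{problem}\label{prob}
Given a regular instance, decide whether it is \emph{convergent}, that
is, whether every solution starting in $\Ss$ tends to $(x^\star,0)$.
\oprocend
\end{problem}

In a regular instance the filter is inactive near the origin, so a
convergent solution eventually follows \texttt{NAG-SC}.
Problem~\ref{prob} thus also asks whether the nominal rate is retained
along all safe trajectories.

\section{Convergence of the Euclidean Filter}
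For $B=I$, convergence holds on all quadratic programs, with no need
for a large second gain. We evaluate the usual Lyapunov function of
\texttt{NAG-SC}~\cite{WRJ} at the point $x+v/c_2$, and add a term of
Popov type; see~\cite{HW} for related uses of multipliers.

\begin{theorem}[Global rate of the A-SGF]\label{thm:euclid}
Let Assumption~\ref{as:cvx} hold, with $B=I$, $c_1=s$ and $c_2\ge s$.
Put $\xi=x+v/c_2-x^\star$ and
\begin{equation*}
V=\tfrac12\xi^\intercal H\xi+\tfrac{s^2}2\|p-x^\star\|^2
+\tfrac s{c_2}u^\intercal(x^\star-p).
\end{equation*}
Every solution satisfies $0\le V(t)\le e^{-st}V(0)$ and
$\|x(t)-x^\star\|^2+\|v(t)\|^2=O(e^{-st})$.
\end{theorem}

\begin{proof}
Let $p_0$ be the value of~\eqref{eq:p} for $u=0$. Then $p=\Pi_\C(p_0)$
and $u=sc_2(p-p_0)$. Hence $p$ and $u$ are locally Lipschitz in $t$,
and $u^\intercal(y-p)\ge0$ for all $y\in\C$. In particular,
$\omega:=u^\intercal(x^\star-p)\ge0$. The function
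$t'\mapsto u(t)^\intercal p(t')$ is minimal at $t'=t$. So
$u^\intercal\dot p=0$ and $\dot\omega=\dot u^\intercal(x^\star-p)$
almost everywhere.

Applying $1+D/c_2$ to the dynamics gives
\begin{equation*}
\ddot\xi+2s\dot\xi+H\xi=q:=u-\nabla J(x^\star)+\dot u/c_2,
\end{equation*}
while $\dot\xi+s\xi=s(p-x^\star)$. For $W=V-s\omega/c_2$, direct
differentiation yields
\begin{equation*}
\dot W+sW=-\tfrac s2\|\dot\xi\|^2-\tfrac s2\xi^\intercal(H-s^2I)\xi
+s(p-x^\star)^\intercal q .
\end{equation*}
Since $p\in\C$, we have $\nabla J(x^\star)^\intercal(p-x^\star)\ge0$.
Therefore $(p-x^\star)^\intercal q\le-\omega-\dot\omega/c_2$, and
$\dot V\le-sW-s\omega\le-sV$. It follows that $\xi=O(e^{-st/2})$. The
equation $(1+D/c_2)(x-x^\star)=\xi$, with $c_2>s/2$, gives the same
rate for $x-x^\star$ and $v$.
\end{proof}

\section{Computation in Damped Piecewise-Affine Flows}
Fix a Turing machine. In this section we build a PA force that sustains
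a computation for as long as it runs, and sends all other motions to
the origin.

\subsection{A Flow on a Union of Polytopes}
The force in~\eqref{eq:flow} is continuous, so a computation has to be
traced by a $C^2$ curve. We use the cubic spline whose control points
are the successive configurations.

\begin{lemma}[Spline flow]\label{lem:spline}
One can compute finitely many rational polytopes
$K_\alpha\subset\real^{20}$, with union $K$, and rational matrices
$A_\alpha$ with $\|A_\alpha\|\le1$, such that:
\begin{enumerate}
\item for $j=1,2$, the rule $G_j(Y)=A_\alpha^jY$ for $Y\in K_\alpha$
defines a PA function on $K$;
\item the equation
\begin{equation}\label{eq:G}
\dot Y=G_1(Y),\qquad Y(t)\in K,
\end{equation}
has no constant solution;
\item \eqref{eq:G} has a solution on $\real$ if the machine is
immortal, and has no solution on $(-\infty,0]$ if it is mortal.
\end{enumerate}
\end{lemma}

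\begin{proof}
We ignore the norm bound. It is obtained at the end by multiplying all
$A_\alpha$ by one small positive rational, which only rescales time.

\emph{Construction.} Take $g$ from Lemma~\ref{lem:map}. A \emph{cell}
is a nonempty set $Z=g_i(X_i)\cap X_j\cap g_j^{-1}(X_l)$. The cells are
pairwise disjoint rational polytopes. On a cell, the maps
$g^{-1},\mathrm{id},g,g^2$ are restrictions of invertible affine maps.
Let $M_0,\dots,M_3$ be their matrices in the coordinates
$\hat\chi=(1,\chi)\in\real^4$. These matrices preserve first entries.

Let $\beta(\tau)\in\real^4$ have entries
$\beta_l=\binom3l\tau^l(1-\tau)^{3-l}$, $l=0,\dots,3$. Let $\Delta$ be
the rational matrix with $\beta'=\Delta\beta$, and set
\begin{equation*}
(N_{jl})_{j,l=0}^3=\frac16
\begin{bmatrix}1&0&0&0\\4&4&2&1\\1&2&4&4\\0&0&0&1\end{bmatrix}.
\end{equation*}
The entries of $N\beta$ are the four segments of the uniform cubic
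B-spline, which is $C^2$. The matrix $N$ is invertible, and
\begin{equation}\label{eq:N}
\textstyle\sum_jN_{jl}=1,\qquad\sum_jjN_{jl}=1+l/3 .
\end{equation}

View $\real^{20}$ as five blocks of size four, indexed modulo $5$. Let
$\alpha=(k,Z)$, where $k$ is such an index and $Z$ is a cell. For
$\xi=(\xi_0,\dots,\xi_3)\in(\real^4)^4$, let $\Phi_\alpha\xi$ have block
$k+j$ equal to $M_j\sum_lN_{jl}\xi_l$ for $j=0,\dots,3$, and block
$k+4$ equal to zero. The map $\Phi_\alpha$ is injective. Define
\begin{equation*}
K_\alpha=\big\{\Phi_\alpha\xi\mid\xi_l=\lambda_l\hat\chi_l,\;
\chi_l\in Z,\;\lambda_l\ge0,\;\textstyle\sum_l\lambda_l=1\big\}.
\end{equation*}
Choose a rational $A_\alpha$ with
$A_\alpha\Phi_\alpha=\Phi_\alpha(\Delta\otimes I_4)$.

For $\chi\in Z$, the \emph{arc} of $(k,\chi)$ is
$Y(\tau)=\Phi_\alpha(\beta(\tau)\otimes\hat\chi)$, $\tau\in[0,1]$. It
lies in $K_\alpha$ and satisfies $Y^{(j)}=A_\alpha^jY$. If $g(\chi)$
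also lies in a cell, the arcs of $(k,\chi)$ and $(k+1,g(\chi))$ are
consecutive segments of a cubic B-spline curve. Its control points are
$(1,g^{j-1}(\chi))$, placed in block $k+j$, for $j=0,\dots,4$. The two
arcs therefore join in a $C^2$ manner.

\emph{Overlaps.} On $K_{(k,Z)}$, blocks $k+1$ and $k+2$ are nonzero,
and block $k+1$ is a positive multiple of a point of $\{1\}\times Z$.
Hence distinct polytopes with the same index are disjoint. As block
$k+4$ vanishes, polytopes with different indices can meet only if these
indices are consecutive.

Let $\pi_j(Y)$ be the first entry of block $j$, and write
$\tau=\sum_ll\lambda_l/3\in[0,1]$. By~\eqref{eq:N}, the linear function
\begin{equation}\label{eq:phase}
\textstyle\sum_{j=0}^4j\,\pi_{k+j}(Y)
\end{equation}
equals $1+\tau$ on polytopes of index $k$ and $2+\tau$ on those of
index $k+1$. A common point of $K_{(k,Z)}$ and $K_{(k+1,Z')}$ thus has
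coordinates $(0,0,0,\hat\chi)$ in the first and $(\hat\chi',0,0,0)$ in
the second. Comparing block $k+2$ gives $\chi'=g(\chi)$. The point is
then the $C^2$ junction of two arcs, which proves 1).

\emph{Solutions.} The phase $k+\tau$ modulo $5$ is well defined on $K$.
Near any point of $K$ it equals~\eqref{eq:phase}, for a suitable $k$,
up to a constant. Differentiating the identities $\sum_l\beta_l=1$ and
$\sum_ll\beta_l/3=\tau$ shows that, under
$\dot\xi=(\Delta\otimes I_4)\xi$, the sum $\sum_l\xi_l$ has derivative
zero and $\dot\tau=1$. So the phase grows at unit speed along any
solution of~\eqref{eq:G}. This proves 2).

Between two integer phases a solution stays in one polytope, and
$\sum_l\xi_l=\hat\chi$ is constant. At the next integer phase, $\chi$
is replaced by $g(\chi)$. A solution on $(-\infty,0]$ therefore yields
arbitrarily long orbits of $g$. The sets of points that can be iterated
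$j$ times are then nonempty, compact and nested, so $g$ has an infinite
orbit.

Conversely, concatenating the arcs along an infinite orbit gives a
solution on $[0,\infty)$. By the Arzel\`a--Ascoli theorem, a sequence
of its time shifts converges to a solution on $\real$. This proves 3).
\end{proof}

If $K$ is empty, the machine is mortal and there is nothing left to
decide. We assume from now on that $K\ne\emptyset$. For $r\in\{1,2\}$,
define the PA function $\Gamma_r(Y)=(I+A_\alpha)^rY$, $Y\in K_\alpha$.
The next lemma shows that passing to second order adds no solutions
with a bounded past.

\begin{lemma}[Damped form]\label{lem:damped}
Let $r\in\{1,2\}$. Every solution of~\eqref{eq:G} is $C^2$ and
satisfies
\begin{equation}\label{eq:damped}
(D+1)^rY=\Gamma_r(Y),\qquad Y(t)\in K.
\end{equation}
Conversely, a solution of~\eqref{eq:damped} on $(-\infty,0]$ with
bounded derivative solves~\eqref{eq:G}.
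\end{lemma}

\begin{proof}
Let $Y$ be any $C^1$ curve in $K$. Since $G_1$ has a PA extension,
$G_1(Y(t))$ is locally Lipschitz. At a time $t$ where it is
differentiable, choose $t_j\to t$, $t_j\ne t$, with all $Y(t_j)$ in one
$K_\alpha$. Then $Y(t)\in K_\alpha$ and the derivative is
$A_\alpha\dot Y(t)$. For a solution of~\eqref{eq:G}, this gives
$\ddot Y=G_2(Y)$ and hence~\eqref{eq:damped}.

The converse is immediate for $r=1$. For $r=2$, the error
$e=\dot Y-G_1(Y)$ satisfies, almost everywhere,
\begin{equation*}
\dot e=-2\dot Y+2A_\alpha Y+A_\alpha^2Y-A_\alpha\dot Y
=-(2I+A_\alpha)e .
\end{equation*}
As $\|A_\alpha\|\le1$, the norm of $e$ decays at rate at least $1$.
Since $e$ is bounded on $(-\infty,0]$, it vanishes.
\end{proof}

\subsection{Sending All Other Motions to the Origin}
We add a scalar $\sigma$, which can stay away from zero only in the
presence of a computation. Write $z=(\sigma,Y)\in\real^{21}$, with
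entries numbered from $0$, and let $\K=\{1\}\times K$.

Let $d(Y)\ge0$ be the minimum over $\alpha$ of the largest violation of
the inequalities defining $K_\alpha$. This PA function vanishes exactly
on $K$. Fix $r\in\{1,2\}$ and a rational $\varepsilon\in[0,1/2]$. Let
$F$ be a PA extension of $\varepsilon Y+\Gamma_r(Y)$, and let $M$ be a
rational bound on the absolute values of its entries on $K$. Put
\begin{align*}
\theta(z)&=\big[1-2|\sigma-1|-d(Y)\big]_+,\\
\tilde f(z)&=\big((1+\varepsilon)\theta(z),\;\sat_{M\theta(z)}F(Y)\big).
\end{align*}
For a rational $z^\circ\in\real^{21}$ with $z^\circ_0\le0$, define
\begin{equation}\label{eq:f}
f(z)=-\varepsilon z+\tilde f\big(z+(1-\sigma)z^\circ\big).
\end{equation}
The point $z^\circ$ will serve only to break ties.

\begin{lemma}[Properties of $f$]\label{lem:f}
The function $f$ is PA, and:
\begin{enumerate}
\item $f(z)+\varepsilon z$ is bounded and vanishes for $\sigma\le1/2$;
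\item $|f_0(z)|\le|\sigma|$, with equality only if $\sigma=0$ or
$z\in\K$;
\item $f(z)=(1,\Gamma_r(Y))$ on $\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The substitution in~\eqref{eq:f} fixes the points with $\sigma=1$ and
multiplies $\sigma-1$ by $1-z_0^\circ\ge1$. The value $\theta'$ of
$\theta$ at the substituted point thus satisfies
$0\le\theta'\le[1-2|\sigma-1|]_+$, and $\theta'=1$ exactly on $\K$.
This gives 1) and 3), and also 2) for $\sigma\le0$. For $\sigma>0$ we
have $\theta'\le\sigma$, with equality only if $\theta'=\sigma=1$.
Hence $f_0=-\varepsilon\sigma+(1+\varepsilon)\theta'$ lies in
$[-\varepsilon\sigma,\sigma]$ and equals $\sigma$ only on $\K$.
\end{proof}

Our filters reproduce $f$ only on part of the state space. The
following dichotomy allows for this.

\begin{lemma}[Dichotomy]\label{lem:switch}
Let $\Omega$ be a nonempty compact invariant set of a flow. Let
$z,q:\Omega\to\real^{21}$ be continuous, with $(D+1)^rz=q$ along
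trajectories. Put $Q_i=\max_\Omega|q_i|$, and suppose that for some
$\rho\in[0,1)$,
\begin{equation}\label{eq:dom}
|q_i|\le\max\{|f_i(z)|,\rho Q_i\}\quad\text{on $\Omega$, for all $i$.}
\end{equation}
Then either $z=0$ on $\Omega$, or some trajectory in $\Omega$ has
$z(t)\in\K$ for all $t\le0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:avg}, $z_i$ is an average of the past of $q_i$, so
$|z_i|\le Q_i$ on $\Omega$.

If $Q_0=0$, then $\sigma=0$ and $f(z)=-\varepsilon z$ on $\Omega$.
By~\eqref{eq:dom}, $Q_i\le\max\{\varepsilon,\rho\}Q_i$ for all $i$.
Hence $q=0$ and $z=0$.

Suppose that $Q_0>0$. At any point where $|q_0|=Q_0$,
\eqref{eq:dom} and Lemma~\ref{lem:f} give
$Q_0\le|f_0(z)|\le|\sigma|\le Q_0$. At such a point, $|\sigma|=Q_0$ and
$z\in\K$. Consider the trajectory that passes through one of these
points at time $0$. As $\sigma(0)$ is an average of the past of $q_0$
with positive density, $|q_0(t)|=Q_0$ for all $t\le0$. Therefore
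$z(t)\in\K$ for all $t\le0$.
\end{proof}

\section{Undecidability of Convergence}
It remains to realize the force $f$ by a safety filter.

\subsection{Invertible Input Matrix}
A fully actuated filter is a projection onto a polyhedron. One such
projection computes a minimum of arbitrarily many affine functions, by
a classical formula of isotonic regression~\cite{BBBB}. We include the
short proof.

\begin{lemma}[A projection computes a minimum]\label{lem:iso}
Let $\Lambda>0$ and $\mu_1,\dots,\mu_d>0$. Let $w$ minimize
$\sum_k\mu_k(w_k-y_k)^2$ subject to
$-\Lambda\le w_1\le\dots\le w_d\le\Lambda$. Then
$w_1=\sat_\Lambda(\bar y)$, where
\begin{equation*}
\bar y=\min_{1\le k\le d}
\frac{\sum_{j\le k}\mu_jy_j}{\sum_{j\le k}\mu_j}.
\end{equation*}
\end{lemma}

\begin{proof}
If $w_1>-\Lambda$, then for each $k$ the first $k$ entries can be
lowered together. Optimality gives $\sum_{j\le k}\mu_j(w_j-y_j)\le0$,
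so $w_1\le\bar y$. If $w_1<\Lambda$, the entries equal to $w_1$ can be
raised together, which gives $w_1\ge\bar y$. The two implications prove
the formula.
\end{proof}

\begin{proposition}[Realization by one projection]\label{prop:proj}
Let $r\in\{1,2\}$ and let $\varepsilon\in(0,1/2]$ be rational. From a
Turing machine one can compute a rational polytope $\Pp$ with $0$ in
its interior, and rational matrices $E,T$ with $TE=-\varepsilon I$,
such that
\begin{equation}\label{eq:proj}
(D+1)^rw=\Pi_\Pp(ETw)
\end{equation}
has the following properties. All solutions are bounded in forward
time, and the origin is the only equilibrium. If the machine is mortal,
all solutions tend to the origin. If it is immortal, some solution is
bounded on $\real$ and does not tend to the origin.
\end{proposition}

\begin{proof}
\emph{Construction.} Write each entry of $\tilde f$ as a difference of
two minima of affine functions, with no function repeated within a
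minimum. Choose $z^\circ$ outside finitely many hyperplanes, so that
the functions within each minimum take distinct values at $z^\circ$.
By~\eqref{eq:f}, we then have $f_i=m_i^+-m_i^-$, where each $m=m_i^\pm$
has the form
\begin{equation*}
m=\min\{\ell_1,\dots,\ell_d\},\qquad\ell_1(0)<\dots<\ell_d(0).
\end{equation*}
For such an $m$ and an integer $R\ge2$, let $\mu_k=R^{2k}$,
$y_1=\ell_1$ and
\begin{equation*}
y_k=\ell_k+\frac{\mu_1+\dots+\mu_{k-1}}{\mu_k}(\ell_k-\ell_{k-1}),
\quad k\ge2 .
\end{equation*}
The weighted average of $y_1,\dots,y_k$ is $\ell_k$. Take $R$ so large
that $y_1(0)<\dots<y_d(0)$. Take one rational $\Lambda$ that exceeds
all $|y_k(0)|$ and all values of $|m|$ on $\K$, for all the minima.

The simplex
\begin{equation*}
-\Lambda\le w_1+y_1(0)\le\dots\le w_d+y_d(0)\le\Lambda
\end{equation*}
contains $0$ in its interior. By Lemma~\ref{lem:iso}, the weighted
projection of $y(z)-y(0)$ onto it has first entry
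$\sat_\Lambda m(z)-m(0)$. Multiplying coordinate $k$ by $R^k$ makes
this projection Euclidean.

Let $\Pp$ be the product of the rescaled simplices, and let $E$ stack
the rescaled linear maps $z\mapsto y(z)-y(0)$. Since $f(0)=0$, we have
$m_i^+(0)=m_i^-(0)$. Taking differences of first entries therefore
gives a rational $T$ such that $q(z):=T\,\Pi_\Pp(Ez)$ satisfies
\begin{equation*}
q_i(z)=\sat_\Lambda m_i^+(z)-\sat_\Lambda m_i^-(z).
\end{equation*}
Thus $|q_i|\le|f_i|$ everywhere, and $q=f$ on $\K$ and near $0$. Near
$0$ the projection is the identity and $f(z)=-\varepsilon z$, so
$TE=-\varepsilon I$.

\emph{Invariant sets.} The right side of~\eqref{eq:proj} is bounded, so
all solutions are bounded in forward time. Let $\Omega$ be a nonempty
compact invariant set in the state space, and put $z=Tw$. Then
$(D+1)^rz=q(z)$, and Lemma~\ref{lem:switch} applies with $\rho=0$.

If $z=0$ on $\Omega$, then $(D+1)^rw=0$, and $\Omega$ is the origin.
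Otherwise some trajectory in $\Omega$ has $z(t)\in\K$ for $t\le0$.
There $q=f$, so its $Y$-part solves~\eqref{eq:G} on $(-\infty,0]$ by
Lemma~\ref{lem:damped}. By Lemma~\ref{lem:spline}, the trajectory is
not constant and the machine is immortal. Taking $\Omega$ to be an
equilibrium, and then an $\omega$-limit set, proves the claims about
equilibria and mortal machines.

\emph{Immortal machines.} Let $Y$ solve~\eqref{eq:G} on $\real$, and
put $z=(1,Y)$. Then $(D+1)^rz=f(z)=q(z)$. Let $w$ be the bounded
solution of $(D+1)^rw=\Pi_\Pp(Ez(t))$. Uniqueness of bounded solutions
gives $Tw=z$. So $w$ solves~\eqref{eq:proj}, and $(Tw)_0=1$ at all
times.
\end{proof}

\begin{theorem}[Invertible input matrix]\label{thm:square}
Fix a rational $s\in(0,1)$ and let $c_1=c_2=s$. Then
Problem~\ref{prob} is undecidable, even among regular instances with
$H$ diagonal, $B$ square and invertible, and $\C$ compact.
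\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:proj} with $r=2$ and
$\varepsilon=\min\{1/2,s^{-2}-1\}$. Since $TE=-\varepsilon I$, the
matrix $-ET/\varepsilon$ is idempotent. We can therefore compute an
invertible rational $B$ for which
\begin{equation*}
H:=s^2B(I-ET)B^{-1}
\end{equation*}
is diagonal, with diagonal entries in $\{s^2,s^2(1+\varepsilon)\}$. Let
$b=0$ and $\C=B\Pp$. Assumption~\ref{as:cvx} holds.

Put $x=Bw$, use $st$ as time, and divide $u$ by $s^2$. The
dynamics~\eqref{eq:flow} become $(D+1)^2w=ETw+u$, and the constraint
in~\eqref{eq:qp} becomes $ETw+u\in\Pp$. This program is strictly
feasible. Its solution $u=\Pi_\Pp(ETw)-ETw$ is globally Lipschitz, and
the closed loop is~\eqref{eq:proj}.

The instance is thus regular. Solutions that are bounded on $\real$ lie
in $\Ss$, so the instance is convergent exactly when the machine is
mortal. Theorem~\ref{thm:hooper} completes the proof.
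\end{proof}

By Theorem~\ref{thm:euclid}, each of these quadratic programs is solved
by the A-SGF with the same gains and $B=I$. The norm in the filter is
the only difference. Even the convergent instances can have very long
transients.

\begin{corollary}[Settling times]\label{cor:time}
There is no computable function $t(\mathcal I,\delta)$, defined for all
instances $\mathcal I$ in Theorem~\ref{thm:square} and all rational
$\delta>0$, with the following property: whenever $\mathcal I$ is
convergent, all solutions starting in $\Ss$ have norm at most $\delta$
from time $t(\mathcal I,\delta)$ on.
\end{corollary}

\begin{proof}
On a computable ball around the origin, the closed loop is linear and
exponentially stable. So we can compute $\delta$ such that the ball of
radius $3\delta$ lies in the region of attraction. The set $\Ss$ is a
rational polytope, and the vector field has a computable Lipschitz
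constant. We can thus approximate, within $\delta/2$, the largest norm
at time $t(\mathcal I,\delta)$ of a solution starting in $\Ss$. The
instance is convergent exactly when this approximation is at most
$2\delta$. This contradicts Theorem~\ref{thm:square}.
\end{proof}

\subsection{One Fixed System and Any Second Gain}
In Theorem~\ref{thm:square}, the dimension grows with the machine and
$c_2=s$. An underactuated filter removes both restrictions. Let
$\eta=\min\{1/2,s^{-2}-1\}$ and, with $I=I_{21}$, define
\begin{equation}\label{eq:HB}
\begin{gathered}
H_*=s^2\operatorname{diag}\big((1+\eta)I,(1+\eta)I,I\big),\\
B_*=\begin{bmatrix}I&0\\0&I\\I/\eta&-I/\eta\end{bmatrix}
\in\real^{63\times42}.
\end{gathered}
\end{equation}

\begin{theorem}[Fixed underactuated system]\label{thm:fixed}
Fix rationals $s\in(0,1)$ and $c_2\ge s$, and let $c_1=s$. Then
Problem~\ref{prob} is undecidable among regular instances with $H=H_*$
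and $B=B_*$. The only input is the possibly unbounded polyhedron
$\C\subset\real^{63}$.
\end{theorem}

\begin{proof}
\emph{Coordinates.} Rescale time and input as before, so that the gains
are $1$ and $c=c_2/s\ge1$. Put $P=(D+1)(D+c)$. For quantities that come
in pairs, write $\delta y=y^+-y^-$, and so on. In the coordinates
$x=(y^+,y^-,\zeta+\delta y/\eta)$, the dynamics are
\begin{equation*}
(D+1)^2y^\pm=-\eta y^\pm+u^\pm,\qquad(D+1)^2\zeta=\delta y .
\end{equation*}
Define the linear functions of the state
\begin{align*}
z&=P\zeta=\delta y+(c-1)(\dot\zeta+\zeta),\\
n^\pm&=(c-1)(\dot y^\pm+y^\pm)-\eta y^\pm ,
\end{align*}
and let $q^\pm=Py^\pm=n^\pm+u^\pm$. Since $P$ commutes with $D+1$,
\begin{equation}\label{eq:zq}
(D+1)^2z=\delta q .
\end{equation}
The impulse responses from $q^\pm_i$ to $\dot y_i^\pm+y_i^\pm$ and to
$y_i^\pm$ are nonnegative with integral $1/c$. The response from
$q_i^\pm$ to $n_i^\pm$, and likewise from $\delta q_i$ to $\delta n_i$,
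therefore has $L^1$ norm at most
\begin{equation}\label{eq:rho}
\rho:=(c-1+\eta)/c<1 .
\end{equation}

\emph{Constraints.} Take $f$ from~\eqref{eq:f} with $r=2$,
$\varepsilon=0$ and $z^\circ=0$. This function is bounded. Write each
$f_i$ as a difference of two maxima of affine functions, and let
$m_0>0$ bound the absolute values of all these maxima on $\K\cup\{0\}$.
Choose a rational $\Lambda$ with
\begin{equation}\label{eq:Lam}
\rho(\Lambda+m_0)<\Lambda-m_0,
\end{equation}
and add $\Lambda(2\sigma-1)$ to every maximum. We obtain $f=m^+-m^-$,
where $m_i^\pm(0)<0$, and $|m_i^\pm-\Lambda|\le m_0$ on $\K$.

For each affine function $\ell$ in the maximum $m_i^\pm$, impose
\begin{equation*}
h:=y_i^\pm-\nabla\ell^\intercal\zeta-\ell(0)/c\ge0 .
\end{equation*}
These inequalities define $\C$. They are strict at the origin because
$\ell(0)<0$. The CBF inequality for $h$ is $Ph=q_i^\pm-\ell(z)\ge0$.
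Hence~\eqref{eq:qp} is strictly feasible everywhere, and its solution
$u^\pm=[m^\pm(z)-n^\pm]_+$ is globally Lipschitz. Equivalently,
\begin{equation}\label{eq:max}
q_i^\pm=\max\{n_i^\pm,m_i^\pm(z)\}.
\end{equation}
Subtracting the two equations gives
\begin{equation}\label{eq:diff}
|\delta q_i|\le\max\{|\delta n_i|,|f_i(z)|\}.
\end{equation}

\emph{Boundedness.} By~\eqref{eq:rho},
$|\delta n_i(t)|\le C+\rho\sup_{[0,t]}|\delta q_i|$, where $C$ depends
on the initial state. As $f$ is bounded, \eqref{eq:diff} shows that
$\delta q$ is bounded. So are $\delta y$, $\zeta$, $\dot\zeta$, $z$ and
$m^\pm(z)$. The same argument applied to~\eqref{eq:max} bounds $q^\pm$,
and hence the whole state.

\emph{Invariant sets.} Let $\Omega$ be a nonempty compact invariant
set. By~\eqref{eq:avg} and~\eqref{eq:rho},
$|\delta n_i|\le\rho\max_\Omega|\delta q_i|$ on $\Omega$. In view
of~\eqref{eq:zq} and~\eqref{eq:diff}, Lemma~\ref{lem:switch} applies.

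Suppose first that $z=0$ on $\Omega$. Since $m_i^\pm(0)<0$,
\eqref{eq:max} gives
$|q_i^\pm|\le|n_i^\pm|\le\rho\max_\Omega|q_i^\pm|$. Hence $q^\pm=0$,
then $y^\pm=0$ and $\zeta=0$, and $\Omega$ is the origin.

Otherwise some trajectory in $\Omega$ has $z(t)\in\K$ for $t\le0$. On
this half-line $q_i^\pm\ge m_i^\pm(z)>0$, and its supremum $\bar q$
satisfies $\bar q\le\max\{\rho\bar q,\Lambda+m_0\}$. So
$\bar q\le\Lambda+m_0$, and \eqref{eq:Lam} gives
\begin{equation}\label{eq:active}
n_i^\pm\le\rho(\Lambda+m_0)<m_i^\pm(z).
\end{equation}
Thus $q^\pm=m^\pm(z)$ and $(D+1)^2z=f(z)$ for $t\le0$. By
Lemmas~\ref{lem:damped} and~\ref{lem:spline}, the trajectory is not
constant and the machine is immortal. It follows that the instance is
regular, and that it is convergent if the machine is mortal.

\emph{Immortal machines.} Let $Y$ solve~\eqref{eq:G} on $\real$, and
put $\bar z=(1,Y)$. Let $y^\pm$ and $\zeta$ be the bounded solutions of
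$Py^\pm=m^\pm(\bar z)$ and $(D+1)^2\zeta=\delta y$. Both $\bar z$ and
$z=P\zeta$ are bounded and are mapped to $f(\bar z)$ by $(D+1)^2$, so
they coincide. The estimate~\eqref{eq:active} holds by~\eqref{eq:rho}
and~\eqref{eq:Lam}, and hence so does~\eqref{eq:max}. We have found a
closed-loop solution that is bounded on $\real$, and therefore lies in
$\Ss$. It has $\sigma\equiv1$, so it does not tend to the origin.
Theorem~\ref{thm:hooper} completes the proof.
\end{proof}

\subsection{Chains of Integrators}
Finally, consider $x^{(\nu)}=u$, with $x\in\real^n$, under a linear
state feedback $u_{\textup{nom}}$ whose closed loop is Hurwitz. Let
$\C$ be a polytope with $0$ in its interior, and put
$p_k=\prod_{j\le k}(1+D/c_j)\,x$, with $p_0=x$. The standard high-order
CBF filter minimizes $\|u-u_{\textup{nom}}\|^2$ subject to
$p_\nu\in\C$. It is strictly feasible and globally Lipschitz. Its
lifted safe set is given by $p_0,\dots,p_{\nu-1}\in\C$.

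\begin{theorem}[Any relative degree]\label{thm:chain}
Fix $\nu\ge1$ and positive rational gains $c_1,\dots,c_\nu$. Given $n$
and rational $u_{\textup{nom}}$ and $\C$ as above, it is undecidable
whether all solutions starting in the lifted safe set tend to the
origin. This holds even among systems whose only equilibrium is the
origin.
\end{theorem}

\begin{proof}
Rescale time so that $c_\nu=1$. Apply Proposition~\ref{prop:proj} with
$r=1$ and $\varepsilon=1/2$, and let $\C=\Pp$. For $w=p_{\nu-1}$, the
vector $p_\nu=(D+1)w$ is a positive multiple of $u$ plus a linear
function of the state. Choose $u_{\textup{nom}}$ to make it equal to
$ETw$. The nominal poles lie in
$\{-c_1,\dots,-c_{\nu-1},-1,-3/2\}$, and the filtered closed loop
satisfies~\eqref{eq:proj}.

The state is obtained from $w$ through stable linear filters. It
therefore tends to zero exactly when $w$ does, and the origin is the
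only equilibrium. By~\eqref{eq:avg}, a solution $w$ that is bounded on
$\real$ comes from a closed-loop solution that is bounded on $\real$
and lies in the lifted safe set. So all safe solutions converge exactly
when the machine is mortal.
\end{proof}

\begin{remark}[Scope]
The existence of a polynomial or piecewise-quadratic Lyapunov function
of a given size is decidable by real quantifier elimination. Hence no
such family, with size computable from the data, certifies all
convergent instances in the classes above. Our results concern
convergence of \emph{all} safe trajectories, and we do not claim that
the nonconvergent ones are attracting or robust. We also make no
undecidability claim for the A-SGF with $B=I$.\oprocend
\end{remark}

\section{Conclusion}
On strongly convex quadratic programs, the A-SGF with $c_1=s\le c_2$
always keeps Nesterov's rate. With a general input matrix, whether it
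converges at all is undecidable, even when the filter is well posed and
has no undesired equilibria. The same is true of the standard filter
for linearly controlled chains of integrators. Exact stability tests
for safety filters therefore require structure beyond linear dynamics
and affine constraints. We leave open the least dimension in which
undecidability occurs, and the case $B=I$ with gains that differ
between constraints.

\begin{thebibliography}{99}
\bibitem{AC} A.~Allibhoy and J.~Cort\'es,
``Control-barrier-function-based design of gradient flows for
constrained nonlinear programming,'' \emph{IEEE Trans. Autom. Control},
vol.~69, no.~6, 2024.

\bibitem{GM} X.~Gao and S.~Mart\'inez, ``Accelerated safe gradient
flow,'' arXiv:2610.02433, 2026.

\bibitem{XB} W.~Xiao and C.~Belta, ``High-order control barrier
functions,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~7, 2022.

\bibitem{RAT} M.~F. Reis, A.~P. Aguiar, and P.~Tabuada, ``Control
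barrier function-based quadratic programs introduce undesirable
asymptotically stable equilibria,'' \emph{IEEE Control Syst. Lett.},
vol.~5, no.~2, 2021.

\bibitem{DMCH} G.~Delimpaltadakis, P.~Mestres, J.~Cort\'es, and
W.~P.~M.~H. Heemels, ``Safe feedback optimization through control
barrier functions,'' arXiv:2602.09928, 2026.

\bibitem{MMA1} P.~Mestres, S.~S. Mousavi, and A.~D. Ames, ``Dynamical
properties of safety filters for linear systems and affine control
barrier functions,'' arXiv:2603.17401, 2026.

\bibitem{KMBMA} A.~K. Kiss, P.~Mestres, A.~Bartfai, S.~S. Mousavi, and
A.~D. Ames, ``Regions of attraction of CBF-based safety filters for
stable planar linear systems,'' arXiv:2610.21221, 2026.

\bibitem{MMA2} S.~S. Mousavi, P.~Mestres, and A.~D. Ames, ``Stability
analysis in multi-constraint safety filters for linear systems,''
arXiv:2606.15942, 2026.

\bibitem{BBKPT} V.~D. Blondel, O.~Bournez, P.~Koiran,
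C.~H. Papadimitriou, and J.~N. Tsitsiklis, ``Deciding stability and
mortality of piecewise affine dynamical systems,'' \emph{Theoret.
Comput. Sci.}, vol.~255, 2001.

\bibitem{BBKT} V.~D. Blondel, O.~Bournez, P.~Koiran, and
J.~N. Tsitsiklis, ``The stability of saturated linear dynamical systems
is undecidable,'' \emph{J. Comput. System Sci.}, vol.~62, no.~3, 2001.

\bibitem{PV} P.~Prabhakar and M.~Viswanathan, ``On the decidability of
stability of hybrid systems,'' in \emph{Proc. HSCC}, 2013.

\bibitem{Hooper} P.~K. Hooper, ``The undecidability of the Turing
machine immortality problem,'' \emph{J. Symbolic Logic}, vol.~31,
no.~2, 1966.

\bibitem{Moore} C.~Moore, ``Unpredictability and undecidability in
dynamical systems,'' \emph{Phys. Rev. Lett.}, vol.~64, no.~20, 1990.

\bibitem{Tao} T.~Tao, ``On the universality of potential well
dynamics,'' \emph{Dyn. Partial Differ. Equ.}, vol.~14, no.~3, 2017.

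\bibitem{HGL} A.~B. Hempel, P.~J. Goulart, and J.~Lygeros, ``Inverse
parametric optimization with an application to hybrid system control,''
\emph{IEEE Trans. Autom. Control}, vol.~60, no.~4, 2015.

\bibitem{Melzer} D.~Melzer, ``On the expressibility of piecewise-linear
continuous functions as the difference of two piecewise-linear convex
functions,'' \emph{Math. Programming Stud.}, vol.~29, 1986.

\bibitem{Bennett} C.~H. Bennett, ``Logical reversibility of
computation,'' \emph{IBM J. Res. Develop.}, vol.~17, no.~6, 1973.

\bibitem{WRJ} A.~C. Wilson, B.~Recht, and M.~I. Jordan, ``A Lyapunov
analysis of accelerated methods in optimization,'' \emph{J. Mach.
Learn. Res.}, vol.~22, 2021.

\bibitem{HW} W.~P. Heath and A.~G. Wills, ``Zames--Falb multipliers for
quadratic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~52,
no.~10, 2007.

\bibitem{BBBB} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and
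H.~D. Brunk, \emph{Statistical Inference under Order Restrictions}.
Wiley, 1972.
\end{thebibliography}

\end{document}
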